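# Tight Rank Access Bounds for Private Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many entries of a sorted histogram of $m$ items must be read to select the top $k$ under differential privacy. Wu, Ohrimenko and Wirth showed that the answer is $\Theta(\sqrt{mk})$ when entries are retrieved in sorted order or by item name. We show that it drops to $\Theta(k+\log\log m)$ once an entry can also be retrieved by its rank, and we determine the trade-off among the three kinds of access. For $k=1$, we also determine the cost of accuracy. For $0<\Delta\le\ln m$, error $(\ln(m/\beta)+\Delta)/\varepsilon$ with constant failure probability $\beta$ takes
$$\Theta\left(\frac{\log m}{\Delta}\log\Big(1+\frac{\Delta}{\log\log m}\Big)\right)$$
expected accesses. In particular, a new mechanism has the privacy parameter of the exponential mechanism, and an error bound larger by only one percent, while reading exponentially fewer entries.

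## 1 Introduction

In private top-$k$ selection, clients vote for any number of $m$ items. An algorithm must name $k$ items with nearly the most votes without revealing how any client voted. The task is a common subroutine in private data analysis, and its accuracy is well understood [2, 18].

Another line of work concerns how much data the algorithm retrieves. Wu, Ohrimenko and Wirth [19] suppose that the vote counts reside in a system that offers *sorted access* (return the next item in order) and *random access* (return the count of a named item). They prove that $\Theta(\sqrt{mk})$ accesses are necessary and sufficient. Their lower bound holds even at barely nontrivial accuracy, so nothing can be saved by accepting more error.

Their data is a sorted array with an inverted index. Such an array supports a third operation, which their model omits: reading the entry at a given position. We call this *rank access*.

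> How many entries of the sorted array must a private selection algorithm read?

**Example 1.1.** A leaderboard can list its players from the top, or look up a player by name. It can also show who is in millionth place.

Results on sampling suggest a nearly logarithmic answer. Drawing one sample from $m$ sorted weights, as the exponential mechanism does, takes $\Theta(\log m/\log\log m)$ accesses [3]. However, a private algorithm is free to choose its output distribution, and this freedom turns out to give an exponential saving.

**Our Contributions.** Write $L=\ln m$ and
$$Q(\Delta)=\frac{L}{\Delta}\ln\Big(1+\frac{\Delta}{\ln L}\Big).$$
On the upper bound side:

- For $k=1$ and $0<\Delta\le L$, we give an $\varepsilon$-private algorithm with error $(\ln(m/\beta)+\Delta)/\varepsilon$ and expected cost $O(Q(\Delta))$. For $\Delta=\gamma L$ with any fixed $\gamma\in(0,1]$, the cost is $O(\log\log m)$.
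- For general $k$, we match the privacy and accuracy of [19], up to constant factors, at expected cost $O(k+\log\log m)$. Given $O(r)$ sorted and $O(q)$ random accesses, with $r,q\ge k$, we need only $O(k+\log\log\frac{mk}{rq})$ rank accesses, and none if $rq\ge mk/4$.

On the lower bound side:

- If $rq$ is below a small constant times $mk$, then $\Omega(k+\log\log\frac{mk}{rq})$ rank accesses are necessary, for any finite error bound.
- For $k=1$ and constant $\beta$, every private algorithm with the above accuracy has cost $\Omega(Q(\Delta))$.

Theorems 4.1, 4.5, 5.1 and 5.5 give the formal statements.

**Organization.** Section 2 describes the model and Section 3 collects standard facts. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 covers related work, and Section 7 concludes. Deferred proofs are in the appendices.

## 2 Model Description

The input is a histogram $h\in\mathbb N^m$, where the score $h[u]$ counts the clients who vote for item $u$. Let $\pi$ list the items by nonincreasing score, and let $a_j=h[\pi(j)]$. Ties are broken by item index. Our upper bounds hold under any tie-breaking rule. Throughout, $m$ is sufficiently large.

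**Privacy Guarantee.** Histograms $h,h'$ are *neighbors* if they differ by one client, that is, $h'-h$ or $h-h'$ lies in $\{0,1\}^m$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(h)\in E]\le e^\varepsilon\Pr[\mathcal A(h')\in E]+\delta$$
for all neighbors and all sets $E$ of outputs. It is $\varepsilon$-DP if $\delta=0$. Under the wider relation $\|h-h'\|_\infty\le1$, our pure privacy parameters double and our lower bounds are unchanged.

**Utility Guarantee.** A set of $k$ items is *$(\alpha,k)$-accurate* if each of them has score at least $a_k-\alpha$.

**Data Access.** Every access returns a pair $(u,h[u])$.

- The $j$th *sorted access* returns $u=\pi(j)$.
- A *random access* specifies $u$.
- A *rank access* specifies $j$ and returns $u=\pi(j)$.

The *access cost* is the total number of accesses. Only the output is released. Our lower bounds allow an algorithm to output items that it has not seen.

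## 3 Preliminaries

### 3.1 Exponential Mechanism

The exponential mechanism [15] outputs $u$ with probability $P_u\propto e^{\varepsilon h[u]}$. It is $\varepsilon$-DP, because adding a client moves all the weights in one direction, by factors of at most $e^\varepsilon$.

**Fact 3.1** (Gumbel noise; see [9, 13]). Let $g_1,\dots,g_m$ be independent, with density $\varphi(x)=\exp(-x-e^{-x})$. Let $v_u=\varepsilon h[u]+g_u$ and $M=\max_u v_u$. Then $\Pr[v_u=M]=P_u$ and $\mathbb E[\max_u g_u-g_1]=L$. Also, $\varphi(x+t)\ge e^{-t}\varphi(x)$ for $t\ge0$.

The first claim holds for real scores. Applying it after adding $t$ to $\varepsilon h[u]$ gives
$$\Pr[v_u\ge M-t]\le e^tP_u\qquad(t\ge0).\tag{1}$$

### 3.2 Composition and Group Privacy

**Fact 3.2** ([4, 10]). An adaptive composition of $\varepsilon_i$-DP algorithms is $(\sum_i\varepsilon_i)$-DP. With $\xi=\frac12\sum_i\varepsilon_i^2$, it is also $(\xi+2\sqrt{\xi\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

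**Fact 3.3** (Group privacy). If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $h,h'$ are $t$ neighboring steps apart, then $\Pr[\mathcal A(h)\in E]\le e^{t\varepsilon}(\Pr[\mathcal A(h')\in E]+\delta/\varepsilon)$.

## 4 Algorithms with Rank Access

We begin with $k=1$. We first implement the exponential mechanism, and then modify it to obtain the following result. Section 4.3 treats general $k$.

**Theorem 4.1.** For $\varepsilon>0$ and $0<\Delta\le L$, there is an $\varepsilon$-DP algorithm that makes $O(Q(\Delta))$ expected rank accesses and outputs each item $u$ with probability at most $e^\Delta P_u$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, its output is $(\alpha,1)$-accurate for $\alpha=(\ln(m/\beta)+\Delta)/\varepsilon$.

### 4.1 A Strawman Approach

The noise variables are i.i.d., so we may attach them to ranks instead of items. We write $v_j=\varepsilon a_j+g_j$. All the noise can then be drawn before any access.

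Rank $j$ is a *record* if $g_j>g_i$ for all $i<j$. The maximum $M$ is attained at a record. The number $K$ of records satisfies $\mathbb EK=\sum_j1/j\le1+L$.

A *run* is a set of consecutive records. Its *leader* is its first record. Its *width* is the noise of its last record minus that of its leader. Since scores are sorted, every record $j$ in a run with leader $f$ satisfies
$$v_j\le v_f+\text{width}.\tag{2}$$
Let $G=\max_jg_j-g_1$, so that $\mathbb EG=L$. Disjoint runs have total width at most $G$. For any $\ell>0$, the records can be partitioned into at most $1+G/\ell$ runs of width at most $\ell$.

Take $\ell=\frac14\ln L$, read all the leaders, and let $\widehat M$ be their largest noisy score. By (2), $\widehat M\ge M-\ell$. Now scan each run, stopping after the first record with $v_j<\widehat M-\ell$. No later record of that run can attain $M$.

Apart from one record per run, every record read has $v_j\ge M-2\ell$. By (1), the expected cost is at most
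$$1+L/\ell+e^{2\ell}=O(L/\log L).$$
This recovers the upper bound of [3]. It also proves Theorem 4.1 for $\Delta<\ln L$, where $Q(\Delta)=\Theta(L/\log L)$.

### 4.2 A Random Margin Approach

The strawman must examine every run, because any of them might win narrowly. We therefore accept every item whose noisy score is close to $M$. The difficulty is to choose among these items both privately and cheaply. We choose the one with the *largest noise*.

**Mechanism $\mathcal M_\Delta$.** Draw the noise, and then draw $y$ uniformly from $[M-\Delta,M]$. Say that $u$ *passes* if $v_u\ge y$. Output the passing item with the largest $g_u$.

**Lemma 4.2.** $\mathcal M_\Delta$ is $\varepsilon$-DP and outputs $u$ with probability at most $e^\Delta P_u$.

*Proof.* The second claim follows from (1). For the first, attach the noise to items, and let $\nu$ be the product of the law of $g$ with Lebesgue measure on $y$. Then $\Pr[\mathcal M_\Delta(h)=u]=\nu(E_u(h))/\Delta$, where $E_u(h)$ is the set of pairs $(g,y)$ such that:

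1. $v_u\ge y$;
2. $v_i\le y+\Delta$ for all $i$;
3. for each $i\ne u$, either $v_i<y$ or $g_i<g_u$.

Let $h'$ be a neighbor of $h$. Put $d=h'-h$ and $d^*=\max_id_i$. Replace $h$ by $h'$, add $\varepsilon d^*$ to $y$, and add $\varepsilon(d^*-d_u)\in[0,\varepsilon]$ to $g_u$. This preserves $v_u-y$, increases no other $v_i-y$, and does not decrease $g_u$. So the translation maps $E_u(h)$ into $E_u(h')$. By Fact 3.1, $\nu(E_u(h'))\ge e^{-\varepsilon}\nu(E_u(h))$. ∎

**Searching the Records.** Attach the noise to ranks again. The passing rank with the largest noise is a record, since an earlier rank with larger noise would also pass. It is therefore the last passing record.

We arrange the records in a forest, which requires no access. The roots are at most $1+G/\Delta$ runs of width at most $\Delta$ that partition the records. A run with two or more records is cut at the midpoint of its noise range, and also after half of its records, rounded up. The two or three resulting runs are its children. Runs at depth $d$ have width at most $\Delta2^{-d}$, and the height is at most $\lceil\log_2K\rceil$.

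The procedure $\mathrm{Search}(y)$ traverses the forest depth first, visiting later runs first. At each run it reads the leader $f$.

- If $v_f+\text{width}<y$, it skips the run.
- Otherwise, if the run is a singleton, it returns $f$.
- Otherwise, it *expands* the run by visiting its children.

By (2), it returns the last passing record. If $M<y$, it finds none and returns $\bot$.

**Sampling the Threshold.** Computing $M$ would cost as much as the strawman. We instead sample $y$ by rejection, without ever learning $M$.

> **Algorithm 1**
> 1. Draw the noise and build the forest. Read the leaders of the roots, and let $\widehat M$ be their largest noisy score.
> 2. Draw $y$ uniformly from $[\widehat M-\Delta,\widehat M+\Delta]$.
> 3. If $\mathrm{Search}(y)=j\ne\bot$ and $\mathrm{Search}(y+\Delta)=\bot$, output $\pi(j)$. Otherwise go to Step 2.

**Lemma 4.3.** Let $\ln L\le\Delta\le L$. Suppose that, given the noise, $y$ has density at most $1/(2\Delta)$ and satisfies $y\ge M-2\Delta$. Then $\mathrm{Search}(y)$ has expected cost $O(Q(\Delta))$.

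The proof is in Appendix A.1. Informally, a run is expanded in vain only if $y$ falls in an interval whose length is the run's width. Each depth thus wastes at most $L/\Delta$ expansions on average. A second estimate controls the depths at which widths fall below $\ln L$.

*Proof of Theorem 4.1.* We may assume $\Delta\ge\ln L$. By (2), $\widehat M\le M\le\widehat M+\Delta$. Step 3 accepts exactly when $M-\Delta<y\le M$, which has probability $1/2$ for every value of the noise. So Algorithm 1 implements $\mathcal M_\Delta$ exactly, and its loop costs twice as much as one trial in expectation.

Both $y$ and $y+\Delta$ satisfy Lemma 4.3. Step 1 has expected cost at most $1+L/\Delta=O(Q(\Delta))$. Lemma 4.2 gives privacy and the bound $e^\Delta P_u$. Inaccurate items thus have total probability at most $me^{\Delta-\varepsilon\alpha}=\beta$. ∎

**Corollary 4.4.** For every fixed $\gamma\in(0,1]$, $\varepsilon$-DP selection with error $((1+\gamma)\ln m+\ln(1/\beta))/\varepsilon$ and failure probability $\beta$ is possible with $O(\log\log m)$ expected accesses.

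### 4.3 A Flattening Approach

Running one search for each output would cost $O(k\log\log m)$. We instead search once, for a modification of the scores under which every later draw is cheap.

**Theorem 4.5.** Let $r,q$ be integers with $k\le r,q\le m/2$. There is a top-$k$ algorithm with the following properties.

- It is $(k+5)\varepsilon$-DP. It is also $(\xi+2\sqrt{\xi\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$, where $\xi=(k+25)\varepsilon^2/2$.
- For every $\beta\in(0,1)$, its output is $(10\log_2(m/\beta)/\varepsilon,\,k)$-accurate with probability at least $1-\beta$.
- In expectation, it makes at most $2r$ sorted accesses and $4q$ random accesses. It makes no rank access if $rq\ge mk/4$, and $O(k+\log\log\frac{mk}{rq})$ expected rank accesses otherwise.

In particular, $r=q=k$ gives expected cost $O(k+\log\log m)$.

Let $n_i=2^ir$ and $\rho_i=k-1+n_i$. Let $J\ge0$ be the least integer with $n_J\ge mk/(4q)$. Then $n_J\le m/2$, so $\rho_J\le m$. Define the *depths*
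$$z_u=\varepsilon(a_{\rho_0}-h[u]),\qquad x_i=z_{\pi(\rho_i)}\quad(0\le i\le J).$$
Thus $0=x_0\le\dots\le x_J$. For $X\ge0$, we flatten the interval $[0,X]$ of depths by using the weights
$$w_u=2^{-\psi_X(z_u)},\qquad \psi_X(z)=\min(z,0)+\max(z-X,0).$$
These weights are easy to sample from if the depths grow quickly beyond $X$. The next definition certifies this with few entries.

**Definition 4.6.** An index $I\in\{0,\dots,J\}$ is a *$t$-witness* for $X$ if $x_I\le X+t$, and $x_{I+d}\ge X+4d-t$ for every $d\in\{1,2,4,\dots\}$ with $d\le J-I$. Let $V(X)$ be the least $t\ge0$ for which a $t$-witness exists.

Rounding $d$ down to a power of two shows that a $t$-witness satisfies
$$x_{I+d}\ge X+2d-t\qquad\text{for all }1\le d\le J-I.\tag{3}$$

**Lemma 4.7.** More than half of the integers $X\in[0,8J]$ have $V(X)=0$.

*Proof.* For each integer $y\in[0,4J]$, let $I(y)$ be the largest $i$ with $x_i\le y+4i$. Then $I(y)$ is a $0$-witness for $X=y+4I(y)\le8J$. Since $I(y)$ is nondecreasing, these $4J+1$ values of $X$ are distinct. ∎

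> **Algorithm 2**
> 1. Read the first $\rho_0$ entries by sorted access.
> 2. Draw $X$ uniformly from $\{0,\dots,8J\}$. Independently draw $t\ge0$ with $\Pr[t\ge x]=8^{-x}$. Repeat until $X$ has a $t$-witness $I$.
> 3. Draw $k$ items in turn, each from those not yet drawn, with probability proportional to $w_u$.

**Lemma 4.8.** Steps 2 and 3 can be implemented exactly with $O(k+\log(J+1))$ rank accesses and at most $km/n_J$ random accesses, in expectation. No rank access is needed if $J=0$.

The proof is in Appendix A.2. The idea is that (3) supplies an envelope for rejection sampling, which serves all $k$ draws.

*Proof of Theorem 4.5.* The costs follow from Lemma 4.8 and the choice of $J$.

*Privacy.* Adding a client increases $a_{\rho_0}$ and each $h[u]$ by $0$ or $1$. So the changes in the depths $z_u$ either all lie in $[0,\varepsilon]$ or all lie in $[-\varepsilon,0]$. Since $\psi_X$ is nondecreasing and 1-Lipschitz, all weights move in one direction, by factors of at most $2^\varepsilon$. Hence each draw is $\varepsilon$-DP, given $X$ and the earlier draws.

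Each $x_i$ changes by at most $\varepsilon$, and therefore so does $V(X)$. The accepted $X$ has probability proportional to $8^{-V(X)}$. This probability changes by a factor of at most $8^{2\varepsilon}\le e^{5\varepsilon}$. Given $X$, the law of Step 3 does not depend on $t$ or $I$. Fact 3.2 now applies.

*Accuracy.* At each draw, some item $u^*$ among the first $k$ remains. With probability at least $1-\beta/k$, the drawn item $u$ has $w_u\ge w_{u^*}\beta/(mk)$. Since $z-X\le\psi_X(z)\le z$, this implies
$$z_u-z_{u^*}\le8J+\log_2(mk/\beta)\le10\log_2(m/\beta).$$
A union bound over the draws finishes the proof. ∎

## 5 Lower Bounds

### 5.1 Arbitrary Accuracy

**Theorem 5.1.** For every $\eta>0$ there is $c>0$ for which the following holds. Let $\varepsilon\le1$, $\beta+2\delta\le1-\eta$ and $\alpha<\infty$. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Suppose that, on every histogram, it is $(\alpha,k)$-accurate with probability at least $1-\beta$, and makes at most $r$ sorted, $q$ random and $s$ rank accesses in expectation. If $r,q\ge k$ and $rq\le cmk$, then
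$$s=\Omega_\eta\Big(k+\log\log\frac{mk}{rq}\Big).$$

We follow [19] in splitting a group of tied items into high and low items. Here we must also hide the size of the group, both from the scores and from the item names that rank accesses reveal.

**The Hard Histograms.** Put $p=\eta/6$ and $N_0=\lceil8r/p\rceil\le9r/p$. For an integer $\ell\ge1$ chosen later, let $B=2^{\ell-1}N_0$, where we require $B\le m/4$. Partition $[m]$ into $B$ consecutive blocks, each of size at least $b=\lfloor m/B\rfloor$.

Order each block uniformly at random, independently. Call the first two items $u_t,u_t'$ of block $t$ *marked*. Let $\pi_0$ list $u_1,u_1',\dots,u_B,u_B'$, followed by the remaining items, block by block, in their random orders.

Let $n=m+\lceil\alpha\rceil+1$. For each $N\in\{N_0,2N_0,4N_0,\dots,B\}$, define $h_N$ as follows:

- the *high* items $u_1,\dots,u_N$ have score $n$;
- the *low* items $u'_1,\dots,u'_N$ have score $n-1$;
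- for $j>2N$, item $\pi_0(j)$ has score $m-j$.

Thus rank $j\le N$ holds $u_j$, the ranks in $(N,2N]$ hold the low items, and rank $j>2N$ holds $\pi_0(j)$.

Let $\mathcal A'$ run $\mathcal A$ and then make a random access to each output item. However, $\mathcal A'$ halts if it is about to exceed $N_0$ sorted accesses. Call a random access *lucky* if it returns a marked item not seen before. Every low item seen by $\mathcal A'$ is first seen by a lucky access or a rank access.

**Lemma 5.2.** On $h_N$, the algorithm $\mathcal A'$ sees at least $7pk/8$ low items in expectation. It sees at least one with probability at least $7p/8$.

**Lemma 5.3.** On $h_N$, the expected number of lucky accesses is at most $48(q+s)B/m$.

Both lemmas average over the block orders and the algorithm's coins. They are proved in Appendix B.

*Proof of Theorem 5.1.* Take $c=p^2/6912$.

*The term $k$.* Choose $\ell=1$. Since $r\le cm$, we have $B\le m/4$. If $s\le k$, then $s\le q$, and Lemma 5.3 bounds the expected number of lucky accesses by $864\,rq/(pm)\le pk/8$. Lemma 5.2 then gives $s\ge3pk/4$. This inequality also holds if $s>k$.

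*The second term.* Choose the largest $\ell\ge1$ with $B\le pm/(384(q+s))$, and put $\ell=0$ if there is none. In either case,
$$2^\ell>\frac{p^2m}{3456\,r(q+s)}.\tag{4}$$
Let $s^*=\lceil8s/p\rceil$. We claim that $\ell\le2^{s^*+1}/p$, and may assume $\ell\ge1$.

Call an execution *successful* if it sees a low item, makes no lucky access, and makes at most $s^*$ rank accesses. By the two lemmas and Markov's inequality, this has probability at least $5p/8$ for each $N$.

Fix the coins and the block orders. Consider a successful execution before it first sees a low item. Its sorted accesses return $(u_1,n),(u_2,n),\dots$. A random access either repeats a known pair or returns an unmarked item, whose score does not depend on $N$. A rank access to $j$ returns either $(u_j,n)$ or $(\pi_0(j),m-j)$.

This part of the execution is therefore determined by a binary string of length less than $s^*$. The string determines the rank accessed next. That rank lies in $(N,2N]$, and so determines $N$. Hence fewer than $2^{s^*}$ values of $N$ are successful. Averaging gives $5p\ell/8\le2^{s^*}$, which proves the claim.

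Finally, combine the claim with (4), $q+s\le q(1+s)$ and $s\ge3pk/4$:
$$\log_2\frac{mk}{rq}\le\ell+\log_2\big(k(1+s)\big)+O_\eta(1)\le2^{O_\eta(s)}.\qquad∎$$

**Corollary 5.4.** Under the privacy and accuracy assumptions of Theorem 5.1, if $k\le cm/4$, the expected access cost on some histogram is $\Omega_\eta(k+\log\log m)$.

*Proof.* Put $r=q=k+\lceil\ln\ln m\rceil$. We may assume that the expected cost never exceeds $r$. For large $m$ we have $rq\le cmk$, so the theorem gives $\Omega(k)$. If $k\le\ln\ln m$, then $mk/(rq)\ge\sqrt m$, so it also gives $\Omega(\log\log m)$. ∎

### 5.2 Near-Optimal Accuracy

**Theorem 5.5.** Fix $\beta\in(0,1)$. Let $0<\varepsilon\le1$, $\delta\le\varepsilon/m$ and $0<\Delta\le L$, and put $\alpha=(\ln(m/\beta)+\Delta)/\varepsilon$. Suppose that an $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ is $(\alpha,1)$-accurate with probability at least $1-\beta$ on every histogram. Then its expected access cost on some histogram is $\Omega_\beta(Q(\Delta))$, even if it uses all three kinds of access.

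For the analysis, let $\bar{\mathcal A}$ relabel the items uniformly at random, run $\mathcal A$ on the relabeled histogram, and undo the relabeling. It has the same privacy and accuracy as $\mathcal A$. Its expected cost is an average of expected costs of $\mathcal A$. Moreover, it outputs items of equal score with equal probability. We use the following form of the packing argument [11].

**Lemma 5.6.** If $N\ge1$ items have score exactly $h[u]-t$, where $t\ge1$, then $\Pr[\bar{\mathcal A}(h)=u]\le2e^{\varepsilon t}/N$.

*Proof.* After lowering $h[u]$ by $t$, item $u$ has probability at most $1/N$. Apply Fact 3.3, using $\delta/\varepsilon\le1/N$. ∎

So an algorithm that outputs $u$ must first rule out large groups of tied items not far below $u$. We construct a histogram in which such a group could be hidden in $\Omega(Q(\Delta))$ disjoint places.

*Proof of Theorem 5.5.* If $\Delta>L/12$, then $Q(\Delta)=O(\log L)$ and Corollary 5.4 applies. If $\Delta<2\ln L$, increasing it to $2\ln L$ weakens the hypothesis and changes $Q$ by a constant factor. So assume $2\ln L\le\Delta\le L/12$, and put $\sigma=12\Delta/L\le1$.

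*The histogram.* For each integer $0\le i\le L/2$, let level $i$ contain $\lceil e^i\rceil$ items. Let $x_i$ be $(1+\sigma)i$ rounded up to a multiple of $\varepsilon$. The remaining items, at least $m/2$ of them, form level $\infty$. Let $x_\infty$ be $L+2\Delta$ rounded up in the same way.

In $h$, give level $i$ the score $(x_\infty-x_i)/\varepsilon$. These scores are nonnegative integers and strictly decrease with the level.

*The output comes from an early level.* Level $\infty$ is inaccurate, since $\Delta>\ln(1/\beta)$. It therefore has probability at most $\beta$. For a finite level $i>L/4$, apply Lemma 5.6 with the items of level $\infty$. The probability of level $i$ is at most
$$2e^i\cdot\frac{2e^{x_\infty-x_i}}{m/2}\le8e^{2\Delta+1-\sigma i}\le8e^{1-\Delta}=O(L^{-2}).$$
So the output level is at most $L/4$ with probability at least $1-\beta-o(1)$.

*Windows that must be read.* Define
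$$d_0=1,\qquad d_{t+1}=d_t+\lceil\sigma d_t+3\ln L\rceil,$$
and let $T$ be the largest index with $d_T\le L/4$. For $I\le L/4$ and $0\le t<T$, let the window $W_{I,t}$ be the union of levels $I+d_t,\dots,I+d_{t+1}-1$.

Form $h^{I,t}$ by raising every item of this window to the score of level $I+d_t$. By Lemma 5.6, the probability of an output from level $I$ on $h^{I,t}$ is at most
$$2e^I\cdot\frac{2e^{(1+\sigma)d_t+1}}{e^{I+d_{t+1}-1}}\le4e^2L^{-3}.$$

Under every relabeling, each item outside the window has the same rank and score in $h$ and $h^{I,t}$. An execution on $h$ that reads no item of the window is thus also an execution on $h^{I,t}$. Hence, on $h$, the probability of outputting from level $I$ without reading from $W_{I,t}$ is at most $4e^2L^{-3}$.

There are at most $L^2$ pairs $(I,t)$. So with probability at least $1-\beta-o(1)$, the algorithm outputs from a level $I\le L/4$ and reads from all $T$ disjoint windows $W_{I,t}$.

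*Counting the windows.* With $\kappa=3\ln L+1$, we have $\sigma d_{t+1}+\kappa\le(1+\sigma)(\sigma d_t+\kappa)$. Since $\sigma d_{T+1}>3\Delta$,
$$T+1\ge\frac1\sigma\ln\frac{3\Delta+\kappa}{1+\kappa}=\Omega(Q(\Delta)).$$
As $Q(\Delta)\ge Q(L)\to\infty$, it follows that $T=\Omega(Q(\Delta))$. ∎

**Remark 5.7.** For constant $\beta$, the exponential mechanism, report noisy max with Laplace noise [10], and permute-and-flip [14] all have error $(\ln m+O(1))/\varepsilon$. Theorem 5.5 shows that this accuracy alone forces $\Omega(\log m/\log\log m)$ accesses.

## 6 Related Work

*Access Cost of Private Selection.* The closest work is [19]. Lazy Gumbel sampling [16] also evaluates $O(\sqrt m)$ scores, and Haris et al. [12] use it to speed up private data release. Durfee and Rogers [9] read only a prefix of the sorted list, but may return fewer than $k$ items. Asi et al. [1] count calls to a sparse vector primitive, in a model with no sorted index.

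*Sampling from Sorted Weights.* Bringmann and Panagiotou [3] give tight bounds for sampling in proportion to sorted weights. Chewi et al. [6] study deterministic constructions of rejection envelopes. They prove bounds of $\Theta(\log m)$ for monotone distributions, and $\Theta(\log\log m)$ for monotone log-concave distributions and for uniform distributions on a prefix. The counting step in Theorem 5.1 uses the same binary search obstruction as their prefix example. In both works the target distribution is prescribed. Our upper bounds assume no shape beyond sortedness, and our lower bounds range over all private mechanisms.

*Techniques.* Lemma 4.2 adapts the noise-shifting proofs for report noisy max and the sparse vector technique [10]. Restricting attention to records is familiar from least-element lists [7]. Branch and bound over Gumbel noise appears in A* sampling [13]. Lemma 4.7 is a discrete form of the rising sun lemma [17], and the sampler in Appendix A.2 is an instance of the classical rejection method [8]. The large margin mechanism [5] also privately locates a drop in the sorted scores before sampling, although its purpose is to improve accuracy.

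## 7 Conclusions and Future Directions

Rank access reduces the cost of private top-$k$ selection from $\Theta(\sqrt{mk})$ to $\Theta(k+\log\log m)$. It also creates a trade-off between cost and accuracy, which we determined for $k=1$.

For larger $k$, our algorithm preserves accuracy only up to a constant factor, and the analogue of $Q(\Delta)$ remains open. We have also counted only accesses. Running time and the number of rounds of interaction deserve separate study.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.3

The function $Q$ is decreasing. So for $\ln L\le\Delta\le L$, it is both $\Omega(L/\Delta)$ and $\Omega(\log L)$.

The cost is at most the number of roots plus three times the number of expanded runs. The expected number of roots is at most $1+L/\Delta$. An expanded run that contains a passing record contains the returned record. There are at most $\lceil\log_2K\rceil$ such runs, which is $O(\log L)$ in expectation by Jensen's inequality.

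Call the other expanded runs *wasted*, and let $Y_d$ count those at depth $d$. The leader $f$ of a wasted run has two properties:

- $v_f<y\le v_f+\text{width}$.
- Every passing rank has noise below $g_f$. Indeed, later runs are visited first, so the returned record, if any, precedes $f$.

**First Estimate.** The widths at depth $d$ sum to at most $\min\{G,K\Delta2^{-d}\}$. By the first property and the density bound on $y$,
$$\mathbb EY_d\le\min\{L/\Delta,\ (1+L)2^{-d}\}.\tag{5}$$

**Second Estimate.** Put $\ell=\Delta2^{-d}$, and let $\nu$ be as in Lemma 4.2. Let $B_j$ be the set of pairs $(g,y)$ for which $M\le y+2\Delta$, $y-\ell\le v_j<y$, and every passing rank has noise below $g_j$. Runs at the same depth have distinct leaders, so
$$\mathbb EY_d\le\frac1{2\Delta}\sum_j\nu(B_j).$$

Let $C_j$ be the set of pairs for which $y\le M\le y+2\Delta$ and $j$ is the passing rank with the largest noise. Then $\sum_j\nu(C_j)=2\Delta$. Adding $\ell$ to $g_j$ maps $B_j$ into $C_j$, so Fact 3.1 gives $\nu(B_j)\le e^\ell\nu(C_j)$. Therefore
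$$\mathbb EY_d\le\exp(\Delta2^{-d}).\tag{6}$$

**Summing.** By (5), the depths $d>\log_2L$ contribute $O(1)$ in total. If $\Delta\ge\sqrt L$, the remaining depths contribute $O(\frac L\Delta\log L)=O(Q(\Delta))$.

Suppose instead that $\Delta<\sqrt L$. There are $O(\log(1+\Delta/\ln L))$ depths with $\Delta2^{-d}\ge\frac14\ln L$. By (5), they contribute $O(Q(\Delta))$. By (6), the other depths up to $\log_2L$ contribute $O(L^{1/4}\log L)=O(L/\Delta)$. ∎

### A.2 Proof of Lemma 4.8

**Step 2.** Given $X$ and $t$, use binary search to find the largest $I^*$ with $x_{I^*}\le X+t$. Every $t$-witness $I$ satisfies $I\le I^*$. If $I<I^*$, then (3) gives
$$X+t\ge x_{I^*}\ge X+2(I^*-I)-t,$$
so $I\ge I^*-t$. Checking all these candidates takes $O((1+t)\log(J+1))$ rank accesses.

By Lemma 4.7, a trial succeeds with probability at least $1/2$. The total expected cost is thus $O(\log(J+1))$. Moreover, a fresh $t$ has $\mathbb E4^t=3$, so the accepted $t$ has
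$$\mathbb E4^t\le6.\tag{7}$$

**Step 3.** Read $\theta=w_{\pi(\rho_J)}$. For each rank $j\in(\rho_i,\rho_{i+1}]$ with $0\le i<J$, put
$$b_j=\begin{cases}1,&i\le I,\\ 2^{\,t-2(i-I)},&i>I.\end{cases}$$
These ranks have nonnegative depth. Together with (3), this gives $w_{\pi(j)}\le b_j$. The $i$th interval has $n_i$ ranks, so
$$\sum_jb_j\le2n_I+2^tn_I\le3\cdot2^tn_I.$$

To make one draw, repeatedly choose a proposal from the table, with probability proportional to its mass. Reject it if its item $u$ was drawn earlier. Otherwise, accept it with the stated probability.

| Proposal | Mass | Access | Acceptance probability |
|---|---|---|---|
| each item $u$ of rank at most $\rho_0$ | $w_u-\theta$ | none | $1$ |
| each rank $j\in(\rho_0,\rho_J]$, with $u=\pi(j)$ | $b_j$ | rank | $(w_u-\theta)/b_j$ |
| each item $u\in[m]$ | $\theta$ | random | $\min\{1,w_u/\theta\}$ |

Items of rank at most $\rho_J$ have $w_u\ge\theta$, and all others have $w_u\le\theta$. So each remaining item has accepted mass exactly $w_u$, and the draw has the required law.

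Let $W$ be the total weight of the remaining items. In one draw, the expected number of proposals from a row is the row's total mass divided by $W$. At most $k-1$ items have been removed, so at least $n_i$ of the first $\rho_i$ items remain, for each $i$. Taking $i=I$ and $i=J$ gives
$$W\ge n_I2^{-t}\qquad\text{and}\qquad W\ge n_J\theta.$$

One draw therefore makes at most $3\cdot4^t$ rank accesses and $m/n_J$ random accesses in expectation. By (7), the $k$ draws make at most $18k$ and $km/n_J$ of them, respectively.

If $J=0$, then $x_0=0$ and $\theta=1$ are known and the second row is empty, so no rank access occurs. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

Let $h^-$ be the neighbor of $h_N$ obtained by lowering each high item by one. In $h^-$, the $2N\ge k$ high and low items have score $n-1$. All other items have score below $m\le n-1-\alpha$. So an accurate output consists of high and low items only.

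Swapping $u_t$ with $u_t'$ for all $t\le N$ preserves both $h^-$ and the distribution of the block orders. Hence the expected fraction of low items in $\mathcal A(h^-)$ is at least $(1-\beta)/2$.

The privacy inequality extends to expectations of $[0,1]$-valued functions, by integrating over their level sets. Apply it to this fraction for each fixed choice of block orders, and then average. The expected fraction of low items in $\mathcal A(h_N)$ is at least
$$e^{-\varepsilon}\Big(\frac{1-\beta}2-\delta\Big)\ge\frac{\eta}{2e}\ge p.$$
In particular, the output contains a low item with probability at least $p$.

By Markov's inequality, $\mathcal A'$ halts early with probability at most $r/N_0\le p/8$. Otherwise it sees all $k$ output items. Both claims follow. ∎

### B.2 Proof of Lemma 5.3

Fix $N$. An item's rank and score are determined by its block and its place in that block's order. Each access thus reveals at most the place of one item. Conditioned on the coins and the places revealed so far, the unseen items of each block are uniformly arranged among its remaining places.

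Consider a random access to a block of which fewer than $b/2$ items have been seen. It is lucky with conditional probability at most $4/b$. Since $\mathcal A'$ makes at most $q+k\le2q$ random accesses in expectation, such accesses contribute at most $8q/b$.

Every other lucky access falls in a block of which at least $b/2$ items have been seen. Sorted accesses reveal at most one item per block. So such a block has received at least $b/2-1\ge b/4$ random or rank accesses. The expected number of these blocks is at most $4(2q+s)/b$, and each holds two marked items.

The expected number of lucky accesses is therefore at most
$$\frac{8q+8(2q+s)}b\le\frac{24(q+s)}b\le\frac{48(q+s)B}m.\qquad∎$$
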